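# Prices Need Online Learning: Lower Bounds for Primal-Dual Online Stochastic Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal and Devanur solve online stochastic convex programming by posting dual prices computed by an online learner. We prove a converse. In any Banach space, posted prices achieve vanishing regret *if and only if* adversarial online linear optimization does. The lower bound holds for i.i.d. requests, and for algorithms that see every past request in full, have unlimited computation and break ties as they like. Primal algorithms face no such barrier: there is a space in which their regret vanishes while every posted-price algorithm has constant regret at every horizon.

We also determine how far the reduction to online learning can be improved in two concrete cases. For near-interval requests on a line of $d$ resources, prices need a horizon of $\Theta(\log\log d)$ to reach small constant regret, against $\Theta(\log d)$ for the reduction and $O(1)$ for a primal algorithm. On several lines, there are classes for which the reduction's horizon is optimal among posted-price algorithms up to a constant factor.

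## 1 Introduction

Most algorithms for stochastic online allocation work through prices. They keep a dual vector computed from the past, and serve each new request with its best option at those prices. This rule is fast, and the requester can be left to apply it. Primal algorithms instead look at the new request first, and solve an optimization problem that includes it.

Kesselheim, Radke, Tönnis and Vöcking [KRTV14] obtained the optimal guarantee for random-order packing with a primal algorithm, which raised the possibility that prices are weaker. Agrawal and Devanur [AD15] then matched its dependence on the number of resources using prices. They extended their method to convex constraints measured in a general norm, and concluded that the two approaches have equal power.

Their prices come from an *adversarial* online learner, and their guarantee contains that learner's regret. The requests are stochastic, so this term might be an artifact of the method. An algorithm could store all past requests, solve sample programs and randomize among the resulting prices, with no online learner at all.

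We show that the dependence on online learning is inherent in the use of prices, although it is not inherent in the allocation problem. Our contributions are the following.

1. We characterize the norms in which posted prices can achieve vanishing regret. They are exactly those in which online learning is possible. This separates primal from price-based algorithms.
2. For near-interval requests on a line, we show that prices can improve the $\log d$ of [AD15] to $\log\log d$, and no further.
3. We give classes on which no posted-price algorithm improves the horizon needed in [AD15] by more than a constant factor, while a primal algorithm needs only a bounded horizon.

### 1.1 Other Related Work

Price-based algorithms for stochastic allocation include those of [DH09, AWY14, BLM23]. Gupta and Molinaro [GM16] found the connection to experts algorithms independently of [AD15]. Recent work learns prices for non-identical requests from samples or queries [GSW25, TW26]. The standard $\log d$ lower bound [AWY14] applies to all algorithms, so it does not distinguish the two approaches. Hsu et al. [HMRRV16] study ties and generalization for Walrasian prices. Cohen-Addad et al. [CEFF16] show a loss for static prices under unfavorable tie-breaking. Our prices are dynamic and our ties are favorable. We know of no earlier separation between the minimax regret of such algorithms and that of unrestricted ones.

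Against an adaptive adversary, approachability is equivalent to online linear optimization [ABH11], and the latter is governed by martingale type [ST10, SST11]. Bullins et al. [BGMM26] compare online learning with first-order oracle complexity. Lower bounds in these settings use an adaptive opponent or restricted access to the input. We have neither.

Several of our tools are borrowed. Hiding a solution among decoys that agree with the sample is in the spirit of Feldman [Fel16]. Small offsets that expose one piece of a function at a time go back to Nemirovski and Yudin [NY83]. Our second design combines replicated secret sharing [ISN87] with the isolation argument of [MVV87]. The deletion argument in Section 5 is due to Brunel and Sucheston [BS74]. The counting in Section 7 follows the description-length approach to adaptive data analysis [DFH+15].

### 1.2 Organization

Section 2 states the results and Section 3 collects background. Section 4 builds the hard instance. Section 5 applies it to general norms, and Section 6 to intervals. Section 7 gives the $\log\log d$ algorithm.

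## 2 Problem definition and main results

We study the feasibility problem of [AD15]. It is a special case of their general problem, so our lower bounds apply to that problem as well.

**Definition 1 [Feasibility problem].** We are given a finite-dimensional normed space $E$, a compact class $V\subseteq E$ of options, a closed convex target $S$ and a horizon $T$. At step $t$ a nonempty compact request $A_t\subseteq V$ arrives, and we pick $v_t\in A_t$. With $v_{\rm avg}=\frac1T\sum_t v_t$, the *regret* is $\mathbb E\,\mathrm{dist}(v_{\rm avg},S)$.

### 2.1 Stochastic Input Models

In the random permutation (RP) model, $T$ fixed requests arrive in uniformly random order, and some selection from them has its average in $S$. In the IID model, requests are drawn from an unknown finitely supported distribution. We call it *feasible* if some selection rule, possibly randomized, has its mean in $S$.

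Our upper bounds are stated for RP. In proving them we replace $S$ by $S\cap\operatorname{conv}V$. Our lower bounds use IID instances in which every request meets $S$. These are mixtures of feasible RP instances, so the lower bounds hold in both models.

### 2.2 Posted-Price Algorithms

**Definition 2 [Posted prices].** Before seeing $A_t$, a *posted-price algorithm* chooses a nonzero $\theta_t\in E^*$ as an arbitrary randomized function of $A_1,\dots,A_{t-1}$. It then picks any $v_t\in\arg\min_{v\in A_t}\theta_t(v)$.

Prices may have either sign and any magnitude. Zero is excluded because it would make every option a minimizer. The feasibility algorithm of [AD15] has this form, since a zero price in it can be replaced by any nonzero one.

### 2.3 Main Results

For a Banach space $X$, let $\mathrm{price}_X(T)$ be the minimax regret of posted-price algorithms when $V$ is the unit ball of $E$, maximized over finite-dimensional $E\subseteq X$ and targets $S$.

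A space is *finitely representable* in $X$ if its finite-dimensional subspaces embed in $X$ with distortion arbitrarily close to 1. The space $X$ is *superreflexive* if every such Banach space is reflexive.

**Theorem 1.** *If $X$ is superreflexive, then $\mathrm{price}_X(T)=O(T^{-\alpha})$ for some $\alpha>0$. Otherwise $\mathrm{price}_X(T)\ge 1/2$ for every $T$. Consequently, $\mathrm{price}_X(T)\to0$ if and only if online linear optimization has sublinear regret in $X$.*

*There is a space $X$ with $\mathrm{price}_X(T)\ge1/2$ for all $T$ in which a primal algorithm has regret $O(T^{-1/5})$, uniformly over $E$ and $S$.*

The next results use options in the unit cube, as in [AD15]. Consider $m$ lines of $d$ resources each, with the norm
$$\|v\|=\frac1m\sum_{w=1}^m\|v_w\|_\infty .$$
Let $V_\eta(m,d)$ consist of the $v\in[0,1]^{m\times d}$ each of whose rows is within $\eta$, in $\ell_\infty$, of the indicator of a possibly empty interval. Lemma 3 gives a primal algorithm with regret $O(T^{-1/5}+\eta)$ on this class, for all $m$ and $d$.

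**Theorem 2.** *There are constants $c,C>0$ such that the following hold for $V=V_\eta(1,d)$ and $d\ge4$.*

*(a) If $1/\log d\le\eta\le1/8$ and $T\le c\log\log d$, every posted-price algorithm has regret at least $1/2$ on some instance with $S=[0,\eta]^d$.*

*(b) If $0<\epsilon\le1/2$ and $T\ge C\epsilon^{-8}\log(\epsilon^{-1}\log d)$, then for every $S$ some posted-price algorithm has regret $O(\epsilon+\eta)$.*

**Theorem 3.** *For every $L\ge64$ and $0<\eta\le1/8$, there are $m,d$ and a class $V\subseteq V_\eta(m,d)$ with two properties. The algorithm of [AD15], with a suitable learner, has regret $O(\sqrt{L/T}+\eta)$. For $T\le L/64$, every posted-price algorithm has worst-case regret at least $1/2$.*

The table shows the horizon needed to reach a small constant regret, when $\eta$ is a sufficiently small constant.

| Option class | Primal | Best posted prices | Bound via online learning |
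|---|---|---|---|
| Separating space of Theorem 1 | $O(1)$ | $\infty$ | $\infty$ |
| One line (Theorem 2) | $O(1)$ | $\Theta(\log\log d)$ | $\Theta(\log d)$ |
| Several lines (Theorem 3) | $O(1)$ | $\Theta(L)$ | $\Theta(L)$ |

These results do not contradict the worst-case optimality of [AD15] over the whole cube in $\ell_\infty$. Our hard requests have very many options, and they use the slack $\eta>0$. We leave open the case of exact intervals, and the optimal dependence on $\epsilon$ in Theorem 2(b).

## 3 Preliminaries

The three lemmas in this section adapt known arguments. Their proofs are in Appendix A.

### 3.1 Online Learning

In online linear optimization, a learner picks $\theta_t$ with $\|\theta_t\|_*\le1$ and then sees $y_t\in\operatorname{conv}V-\operatorname{conv}V$. Let $\mathcal R(T)$ be the minimax value of
$$\Big\|\sum_t y_t\Big\|-\sum_t\theta_t(y_t).$$
Let $\mathcal R_X(T)$ be its supremum over unit balls of finite-dimensional subspaces of $X$. If $X$ is superreflexive, Pisier's renorming theorem and mirror descent give $\mathcal R_X(T)=O(T^{1-\alpha})$ for some $\alpha\in(0,1/2]$ [Pis75, ST10].

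The algorithm of [AD15] posts the learner's $\theta_t$. It feeds back $y_t=v_t-s_t$, where $s_t$ maximizes $\theta_t$ over $S$.

**Lemma 1** (after [AD15]). *In the RP model, this algorithm has regret at most*
$$\frac{\mathcal R(T)}T+\frac1T\sum_{t\le T}\frac{\mathcal R(t)}t .$$

On one line, multiplicative weights gives $\mathcal R(T)=O(\sqrt{T\log d})$. Also $\mathcal R(T)\ge T$ for $T\le\log_2d$. To see this, play the difference of the two halves of a dyadic interval with a random sign, and recurse into the positive half. This explains the entry $\Theta(\log d)$ in the table.

### 3.2 From IID to RP

The following simulation is standard. See [BCC+25] for a related reduction.

**Lemma 2.** *Suppose an algorithm has regret at most $\rho$ at horizon $G$ for every feasible distribution. Then for $T\ge G$, some algorithm has RP regret at most $\rho+2\operatorname{diam}(V)G/T$. It uses posted prices if the first one does.*

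### 3.3 A Primal Algorithm

Let $\delta(k)$ be the supremum, over distributions on $\operatorname{conv}V$, of the expected distance between the mean and the average of $k$ independent samples.

The indicator of an interval is a difference of two threshold functions. Applying the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] to both endpoints shows that the average $\hat v$ of $k$ i.i.d. options from $V_\eta(1,d)$ satisfies
$$\Pr\big[\|\hat v-\mathbb E\hat v\|_\infty>\epsilon+2\eta\big]\le4e^{-k\epsilon^2/2}.\tag{1}$$
By Jensen's inequality and averaging over rows, $\delta(k)=O(k^{-1/2}+\eta)$ for $V_\eta(m,d)$.

A space has *type* $q$ if $\mathbb E\|\sum_i\pm y_i\|\le C(\sum_i\|y_i\|^q)^{1/q}$ for independent random signs. For the unit ball of a space of type 2, symmetrization gives $\delta(k)=O(k^{-1/2})$.

**Lemma 3.** *If $\delta(k)=O(k^{-1/2}+\eta)$, then a restarted version of the re-solving rule of [KRTV14] has RP regret $O(T^{-1/5}+\eta)$.*

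We need only that this bound is dimension-free, and have not optimized the exponent.

## 4 The hard instance

The instance hides a string $x$. Each request knows most of its symbols, and has a hash of each of the others. So a request can check a guess at any symbol, although it cannot produce them all.

Options are indexed by partial strings, and those that agree with $x$ all push the average in the same direction. To discourage them, the algorithm must raise their prices, which reveals what it knows about $x$. Small discounts then make the cheapest option combine that knowledge with the request's own. The result is a longer piece of $x$, whose price is still low.

### 4.1 Designs

**Definition 3 [Design].** A *$(T,p)$-design of depth $L$* consists of a finite set $I$ of positions, a random subset $H\subseteq I$, and a list $W$ of $m$ maps $w:I\to[L]$, such that:

- **(D1)** $T-1$ independent copies of $H$ have a common position with probability at least $1-p$.
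- **(D2)** For every nonempty $Z\subseteq I$, the set $H$ meets $\arg\min_{i\in Z}w(i)$ with probability at most $p$. Here $w$ is uniform in $W$ and independent of $H$.

**Lemma 4.** *For every $T$ and $p\in(0,1)$, there is a design with $m=1$ and $L=\lceil p^{-T}\rceil$. There is also a design with $L=T\lceil2/p\rceil$.*

*Proof.* For the first, take $I=[L]$ and $w(i)=i$. Put each position in $H$ independently with probability $p$. There is no common position with probability $(1-p^{T-1})^L\le e^{-1/p}\le p$. Property (D2) holds because the minimizer is unique.

For the second, let $M=\lceil2T/p\rceil$ and $R=\lceil2/p\rceil$. Positions are the $T$-element subsets of $[M]$. Draw $a\in[M]$ uniformly, and let $H$ consist of the positions containing $a$. Any $T-1$ copies of $H$ have a common position.

Let $W=[R]^M$, with $w(i)=\sum_{b\in i}w_b$. Fix $Z$, $a$ and all weights except $w_a$. At most one value of $w_a$ puts $a$ in some but not all minimizers. Also, for each $w$, at most $T$ elements lie in all minimizers. So the probability in (D2) is at most $1/R+T/M\le p$. ∎

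Fix a design and an alphabet $\Sigma$. The *nodes* of a string $y\in\Sigma^I$ are the $n=mL$ triples
$$[y]_{w,j}=\big(w,\ j,\ y|_{\{i:\,w(i)\le j\}}\big),\qquad w\in W,\ j\in[L].$$
This node has *level* $j$ and *covers* the positions $i$ with $w(i)\le j$. For each $w$, the nodes of all strings form a tree once a root is added. Its leaves cover every position, and correspond to the strings.

For $\eta\in(0,1]$, set
$$\lambda=\frac{\eta}{n+1},\qquad\sigma_r=\lambda(\lambda/8)^r,\qquad\beta=\sigma_n/8.\tag{2}$$
These numbers do not depend on $\Sigma$. Let $K$ be the unit ball of $E$.

**Theorem 4.** *Fix a $(T,p)$-design, $\eta\in(0,1]$, $N\ge1$ and a power of two $Q\ge N/p$. Let $\Sigma=\mathbb F_Q^T$. Suppose each node $u$ has a vector $z_u\in K$, and each string $x$ has a functional $\phi_x$ with $\|\phi_x\|_*\le1$, such that:*

- **(G1)** *$\phi_x(z_u)\ge\kappa$ whenever $u$ is a node of $x$.*
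- **(G2)** *For every $\theta$ with $\|\theta\|_*=1$, at most $N$ nodes have $|\theta(z_u)|\ge\beta$.*

*Then there are request distributions $\mathcal D_x$, for $x\in\Sigma^I$, with the following properties. Every request contains $0$. Every other option is within $\eta$ of some $\frac1m\sum_wz_{u_w}$, where $u_w$ is in tree $w$. For every posted-price algorithm with horizon at most $T$, there is an $x$ such that, under $\mathcal D_x$,*
$$\mathbb E\,\phi_x(v_{\rm avg})\ge\kappa-8p-\eta .$$

### 4.2 The Requests

To sample from $\mathcal D_x$, draw $H$, and draw independent uniform $g_i\in\mathbb F_Q^T$ for $i\in H$. The *clue* consists of $H$, the symbols $x_i$ for $i\notin H$, and the pairs $(g_i,\langle g_i,x_i\rangle)$ for $i\in H$. Let $Y$ be the set of strings consistent with the clue.

A pair $(u,U)$, consisting of a node and a set of nodes, is *admissible* if:

- $u$ and all members of $U$ are nodes of a single string $y\in Y$; and
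- every position in $H$ covered by $u$ is covered by some member of $U$.

We allow $u\in U$. Define
$$A^w=\bigcup_{\substack{(u,U)\text{ admissible}\\ u\text{ in tree }w}}\Big(z_u-\lambda\sum_{u'\in U}z_{u'}+\sigma_{|U|}K\Big),\qquad A=\{0\}\cup\frac1m\sum_{w\in W}A^w .$$
The last sum is a Minkowski sum. The request $A$ depends only on the clue. Since $|U|\le n$, each point of the piece indexed by $(u,U)$ is within $\lambda n+\lambda=\eta$ of $z_u$.

### 4.3 Analysis

Draw $x$ uniformly and fix a step $t\le T$. Scale $\theta=\theta_t$ so that $\|\theta\|_*=1$. Call a node *true* if it is a node of $x$, and *false* otherwise. Call it *marked* if $|\theta(z_u)|\ge\beta$. We write $H_t$ and $Y_t$ for the sets $H$ and $Y$ at step $t$. There are two bad events.

- $B_1$: the marked true nodes together cover every position.
- $B_2$: some marked false node is a node of a string in $Y_t$.

**Lemma 5.** $\Pr[B_1]\le2p$ *and* $\Pr[B_2]\le p$.

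*Proof.* Condition on the first $t-1$ clues and the algorithm's coins. This fixes $\theta$, and leaves $x$ uniform on $\bigcap_{s<t}Y_s$.

By (D1), except with probability $p$, some position $i$ lies in all of $H_1,\dots,H_{t-1}$. The symbol $x_i\in\mathbb F_Q^T$ is then subject to at most $T-1$ linear equations. It is therefore uniform on at least $Q$ values. By (G2), the marked nodes assign at most $N$ values to position $i$. One of them is correct with probability at most $N/Q\le p$.

For $B_2$, condition on $x$, $\theta$ and $H_t$. A false node has a wrong symbol at some position $i$. It is consistent with the clue only if $i\in H_t$ and the hashes at $i$ agree, which has probability at most $1/Q$. Take a union bound over the marked nodes. ∎

The least price in the piece indexed by $(u,U)$ is
$$c(u,U)=\theta(z_u)-\lambda\sum_{u'\in U}\theta(z_{u'})-\sigma_{|U|}.$$

Suppose $B_1$ does not occur. Then the true leaf $u$ of each tree is unmarked, so $c(u,\{u\})<\beta-\sigma_1<0$. Hence $0$ is not a cheapest option. Every cheapest option has the form $\frac1m\sum_wa_w$, where each $a_w$ minimizes $\theta$ over $A^w$.

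Let $s_1\ge\dots\ge s_n$ be the values $\theta(z_u)$ of the true nodes, with ties ordered by a fixed rule. Let $k\ge0$ be the least index with
$$s_{k+1}<\sigma_k/4 .$$
It exists because $s_n<\beta<\sigma_{n-1}/4$. Let $U^*$ consist of the first $k$ true nodes in this order. For $1\le r\le k$ we have $s_r\ge\sigma_{r-1}/4>\beta$, so all members of $U^*$ are marked. The set $Z$ of positions not covered by $U^*$ is therefore nonempty.

Let $B_3(w)$ be the event that $B_1$ does not occur and $H_t$ meets $\arg\min_Zw$. The set $Z$ depends only on $(x,\theta)$, which is independent of $H_t$. So (D2) gives
$$\frac1m\sum_w\Pr[B_3(w)]\le p.\tag{3}$$

**Lemma 6.** *If none of $B_1$, $B_2$ and $B_3(w)$ occurs, then $u$ is true in every admissible pair $(u,U)$ that minimizes $c$ in tree $w$.*

*Proof.* Let $j=\min_Zw$ and $u^*=[x]_{w,j}$. The positions of $Z$ covered by $u^*$ are exactly $\arg\min_Zw$, and none is in $H_t$. Thus $(u^*,U^*)$ is admissible.

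Since $u^*$ covers a position of $Z$, it is not in $U^*$. Hence $\theta(z_{u^*})\le s_{k+1}$, and
$$c^*:=c(u^*,U^*)<-\lambda\sum_{i\le k}s_i-\tfrac34\sigma_k .$$

Now let $(u,U)$ be admissible with $u$ false, and put $r=|U|$. A wrong symbol of $u$ must be at a position in $H_t$. Some member of $U$ covers that position with the same symbol, and so is also false. Thus $r\ge1$, and $U$ has at most $r-1$ true members.

As $B_2$ does not occur, $u$ and the false members of $U$ are unmarked. Using $\lambda n\le1$ and $2\beta\le\sigma_r/4$, we get
$$c(u,U)\ge-2\beta-\lambda\sum_{i<r}s_i^+-\sigma_r\ge-\lambda\sum_{i<r}s_i^+-\tfrac54\sigma_r ,$$
where $s^+=\max(s,0)$. We compare this with $c^*$.

- If $r\le k$, then $\lambda s_r\ge\lambda\sigma_{r-1}/4=2\sigma_r$. So $c(u,U)-c^*>2\sigma_r-\frac54\sigma_r>0$.
- If $r>k$, then $\sigma_r\le\sigma_k/8$, and $s_i^+\le\sigma_k/4$ for $i>k$. So $c(u,U)-c^*>\frac34\sigma_k-\frac14\sigma_k-\frac54\sigma_r>0$.

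In both cases $(u,U)$ is not a minimizer. ∎

**Proof of Theorem 4.** Outside the three bad events, Lemma 6 and (G1) give $\phi_x(a_w)\ge\kappa-\eta$. In every case $\phi_x(a_w)\ge-1-\eta\ge\kappa-\eta-2$, where we take $a_w=0$ if the option $0$ is chosen.

By Lemma 5 and (3), the bad events have total probability at most $4p$ on average over $w$. Hence $\mathbb E\,\phi_x(v_t)\ge\kappa-\eta-8p$. Average over $t$, and then fix a string $x$ that attains at least the average. ∎

## 5 General norms

We use the following published results.

- If $X$ has no type $q>1$, then $\ell_1$ is finitely representable in $X$ [Pis73].
- For each $\vartheta\in(0,1)$, a nonreflexive space has vectors $y_j$ and functionals $f_i$, all of norm at most 1, with $f_i(y_j)=\vartheta$ for $i\le j$ and $f_i(y_j)=0$ for $i>j$ [Jam64].
- Every bounded sequence has a subsequence along which $\|\sum_{i\le k}c_iy_{n_i}\|$ converges as $n_1<\dots<n_k$ tend to infinity, for all $k$ and all scalars $c_i$ [BS74].
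- There is a nonreflexive space of type 2 [Jam78].

**Proof of Theorem 1.** The superreflexive case follows from Section 3.1 and Lemma 1.

Suppose $X$ is not superreflexive. Fix $T,p,\eta,\vartheta$, take the first design of Lemma 4, and let $\beta$ be as in (2). Consider the vectors supplied by Lemma 7 below. If $k$ nodes on one level have $|\theta(z_u)|\ge\beta$ and $\|\theta\|_*=1$, then choosing signs gives $k\beta\le Ck^{1/q}$. So (G2) holds with an $N$ that does not depend on $\Sigma$.

We can therefore choose $Q\ge N/p$ and apply Theorem 4 in the span of these vectors, with $\kappa=\vartheta/2$ and $S=\{0\}$. Scale the options into the unit ball, and embed the span in $X$ with distortion $1+\eta$. Linear isomorphisms preserve the posted-price property, so
$$\mathrm{price}_X(T)\ge\frac{\vartheta/2-8p-\eta}{(1+\eta)^2}.$$
Let $\vartheta\to1$ and $p,\eta\to0$ to obtain $1/2$. By Lemma 1, $\mathcal R_X(T)$ is then not $o(T)$, which proves the equivalence.

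For the last claim, apply Lemma 3 to a nonreflexive space of type 2. ∎

**Lemma 7.** *Let $X$ be non-superreflexive and $\vartheta\in(0,1)$. There are $C$ and $q>1$ such that the following holds for every design with $m=1$ and every finite alphabet. Some space finitely representable in $X$ has vectors $z_u$ and functionals $\phi_x$, of norm at most 1, that satisfy (G1) with $\kappa=\vartheta/2$. Moreover, any $k$ distinct nodes on one level satisfy $\|\sum\pm z_u\|\le Ck^{1/q}$ for every choice of signs.*

*Proof.* **Case 1: $X$ has no type $q>1$.** Take independent random signs $\varepsilon_u$, one per node, on a finite probability space $\Omega$. The $\ell_1$-sum of $L$ copies of $L_1(\Omega)$ is isometric to a finite-dimensional $\ell_1$. For $u$ on level $j$, let $z_u$ be $\varepsilon_u$ in the $j$-th copy. Define
$$\phi_x(h_1,\dots,h_L)=\sum_j\mathbb E\big[h_j\,\varepsilon_{[x]_{w,j}}\big].$$
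Then $\phi_x(z_u)=1$ on the nodes of $x$. A signed sum of $k$ vectors on one level has norm at most $\sqrt k$.

**Case 2: $X$ has type $q>1$, with constant $C_0$.** Take a nonreflexive space finitely representable in $X$, with its vectors $y_j$ and functionals $f_i$. Along a suitable subsequence, define
$$\Big\|\sum_ic_ie_i\Big\|=\lim\Big\|\sum_ic_iy_{n_i}\Big\|.$$
The functionals $f_i$ show that this is at least $\vartheta|\sum_{i\ge\ell}c_i|$ for every $\ell$, so it is a norm. It is unchanged by increasing reindexings, and $\|e_i\|\le1$. The resulting space is finitely representable in $X$, so it has type $q$ with constant $C_0$.

Number the leaves so that those below each node are consecutive. If $u$ has leaves $\ell,\dots,\ell'$, and $x$ is leaf number $\ell_x$, set
$$z_u=\tfrac12(e_{2\ell'}-e_{2\ell-1}),\qquad\phi_x\Big(\sum_ic_ie_i\Big)=\vartheta\sum_{i\ge2\ell_x}c_i .$$
Then $\|\phi_x\|_*\le1$, and $\phi_x(z_u)=\vartheta/2$ on the nodes of $x$.

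Vectors on one level have successive disjoint supports. We claim that deleting a term $\pm\frac12(e_b-e_a)$ from a signed sum of them cannot increase its norm. Shift all later terms up by $h$ places. Moving this term to $\pm\frac12(e_{a+i+1}-e_{a+i})$, for any $0\le i<h$, leaves the norm unchanged. Averaging over $i$ replaces the term by one of norm at most $1/h$. Letting $h\to\infty$ proves the claim.

By the type inequality, some signed sum of the $k$ vectors has norm at most $C_0k^{1/q}$. Every other signed sum is a difference of two of its subsums. It therefore has norm at most $2C_0k^{1/q}$. ∎

## 6 Interval requests

Take any design, with one line for each $w\in W$, and suppose $d\ge|\Sigma^I|$. Split line $w$ into nonempty blocks, one per leaf of tree $w$. Order the blocks so that those below each node $u$ form an interval $J_u$.

Let $z_u$ equal $m\mathbf 1_{J_u}$ in row $w$ and zero elsewhere, so that $\|z_u\|=1$. Let $\phi_x$ be the average, over the rows, of one coordinate in the block of $x$. Then (G1) holds with $\kappa=1$.

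Intervals on one level of one tree are disjoint, so $\sum|\theta(z_u)|\le\|\theta\|_*$ over that level. Thus (G2) holds with $N=n/\beta$.

Apply Theorem 4 with $\eta/(2m)$ in place of $\eta$. Every row of every option is then within $\eta/2$ of an interval indicator. The map
$$v\mapsto\frac{v+(\eta/2)\mathbf 1}{1+\eta}$$
preserves cheapest options and sends all options into $V_\eta(m,d)$. It sends $0$ into $S=[0,\eta]^{m\times d}$. For $p\le1/8$, the transformed instance satisfies
$$\mathbb E\,\phi_x(v_{\rm avg})\ge\frac{1-8p}{1+\eta}\ge1-8p-\eta.\tag{4}$$
Since $\phi_x\le\eta$ on $S$, the regret is at least $1-8p-2\eta$. This is at least $1/2$ when $p=1/32$ and $\eta\le1/8$.

**Proof of Theorem 2(a).** Use the first design, with $m=1$ and $L=32^T$, and the least admissible $Q$. By (2), $\log Q=O(L\log(L/\eta))$. Therefore
$$\log|\Sigma^I|=LT\log Q\le2^{O(T)}\log(1/\eta).$$
This is at most $\log d$ when $\eta\ge1/\log d$ and $1\le T\le c\log\log d$, for small enough $c$. ∎

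**Proof of Theorem 3.** Use the second design, with $p=1/32$ and horizon $\lfloor L/64\rfloor$. Its depth is at most $L$. Take $d=|\Sigma^I|$. Let $V$ consist of the options in the cube whose row $w$ is within $\eta$ of zero or of some $\mathbf 1_{J_u}$ with $u$ in tree $w$. The lower bound was proved above.

For the upper bound, the dual unit ball is a product of scaled $\ell_1$ balls, so we may learn each row separately. Represent $\theta$ in the $\ell_1$ ball by the vector $(\theta(\mathbf 1_{J_u}))_u$. Each resource belongs to at most $L$ nodes, so this vector has Euclidean norm at most $\sqrt L$.

Up to an $\ell_\infty$ error of $2\eta$, each row of $y_t$ is a combination of the $\mathbf 1_{J_u}$ whose coefficients have Euclidean norm at most 2. Online gradient descent in this representation gives $\mathcal R(T)=O(\sqrt{LT}+\eta T)$. Now apply Lemma 1. ∎

**Remark 1 [Packing].** The obstruction persists with rewards. In the one-line instance, give every option reward 1, allow rejection, and set every budget to $B=\eta T$. The optimum is $T$. An algorithm that accepts only cheapest options at nonzero prices earns at most $B+\sum_t(1-\phi_x(v_t))$, where $v_t$ is any cheapest option at a rejected step. By (4), its competitive ratio is at most $8p+2\eta$. So for any fixed $\epsilon>0$, the ratio can be below $\epsilon$ with budgets $\Omega_\epsilon(\log\log d)$.

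## 7 Stronger bounds for a single line

We now prove Theorem 2(b). The algorithm stores a sample, computes a distribution over prices, and then posts independent draws from it.

The computation uses nested binary searches, each with about $\log d$ adaptive steps. Fresh samples for every step would be too expensive. Instead, we split the sample into batches, and continue a search only while all runs that omit one batch agree. Agreement limits how much the search can depend on any one batch. Disagreement lets us reduce the error by averaging.

Fix a feasible distribution $\mathcal D$ and a tie-breaking rule. For a distribution $P$ over prices, let $\bar v(P)$ be the expected option chosen when $\theta\sim P$ and $A\sim\mathcal D$.

A *proposal* is a triple $\pi=(P,\hat v,s)$ with $\hat v\in\operatorname{conv}V$ and $s\in S$. It is *accurate* if $\|\hat v-\bar v(P)\|_\infty\le\epsilon+2\eta$. For a partition $\mathcal P$ of $[d]$ into intervals, called cells, define the *excess* and the potential by
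$$e_\pi(i)=\big(|\hat v(i)-s(i)|-\epsilon-4\eta\big)^+,\qquad\Psi_{\mathcal P}(\pi)=\sum_{c\in\mathcal P}\Big(\max_{i\in c}e_\pi(i)\Big)^2 .$$
Proposals can be averaged componentwise. Averaging preserves accuracy, and $e_\pi$ is convex in $\pi$. Refining $\mathcal P$ cannot decrease $\Psi_{\mathcal P}$.

**Lemma 8.** *There is a procedure* Base *that takes a fixed $\mathcal P$ and a batch of $O(\epsilon^{-2}\log(2|\mathcal P|/\rho))$ requests, and returns a proposal $\pi$. With probability at least $1-\rho$ it succeeds, meaning that $\pi$ is accurate, $e_\pi$ vanishes at the left endpoint of every cell, and $\Psi_{\mathcal P}(\pi)\le4$.*

*Proof.* Let the batch have size $2k$, and let $F$ be the set of left endpoints. On the first $k$ requests, simulate the algorithm of Section 3.1, using multiplicative weights on the signed coordinates in $F$. Let $P$ be uniform on the prices posted, and let $s$ be the average of the $s_t$. Let $\hat v$ be the average response of the other $k$ requests to independent prices from $P$. Accuracy follows from (1).

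The learner guarantees
$$\max_{i\in F}\Big|\frac1k\sum_t(v_t-s_t)(i)\Big|\le\frac1k\sum_t\theta_t(v_t-s_t)+O\Big(\sqrt{\log(2|F|)/k}\Big).$$
By feasibility, each term $\theta_t(v_t-s_t)$ has nonpositive conditional mean. Apply Azuma's inequality to their sum, and to each coordinate in $F$ of $\frac1k\sum_tv_t-\bar v(P)$. Apply Hoeffding's inequality to each coordinate in $F$ of $\hat v-\bar v(P)$. For the stated batch size, these give $|\hat v-s|\le\epsilon$ on $F$, with total failure probability at most $\rho$.

The vector $\hat v-s$ is within $2\eta$ of a difference of two mixtures of interval indicators. That difference has total variation at most 4, and its variation inside a cell $c$ bounds $\max_ce_\pi$. So $\sum_c\max_ce_\pi\le4$. Since $e_\pi\le1$, we get $\Psi_{\mathcal P}(\pi)\le4$. ∎

Below, $\mathcal B$ is a set of independent batches. Each batch carries its own random bits, and all other choices are deterministic.

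> **Algorithm 1.** Solve$(\mathcal P,\mathcal B)$
>
> 1. If $\mathcal B=\{a\}$, return Base$(\mathcal P,a)$.
> 2. For each cell $c\in\mathcal P$, set $J=c$ and repeat:
>    - Form $\mathcal P_J$ from $\mathcal P$ by cutting $c$ at both ends of $J$. If $|J|>1$, also cut $J$ into two halves.
>    - For each $a\in\mathcal B$, obtain the proposal Solve$(\mathcal P_J,\mathcal B\setminus\{a\})$. Its *peak* is the leftmost cell of $\mathcal P_J$ inside $c$ on which its excess attains its maximum over $c$.
>    - If all the peaks are the same half of $J$, replace $J$ by that half. Otherwise end the search in $c$.
> 3. If some proposal obtained has $\|e_\pi\|_\infty\le\epsilon$, return it. Otherwise return the average of two proposals obtained, possibly equal, that minimizes $\Psi_{\mathcal P}$.

Put $\gamma=\epsilon^2/100$.

**Lemma 9.** *Suppose $|\mathcal B|=r+1$ and all calls to* Base *succeed. Then the returned $\pi$ is accurate, and $e_\pi$ vanishes at the left endpoints of $\mathcal P$. Moreover, either $\|e_\pi\|_\infty\le\epsilon$ or $\Psi_{\mathcal P}(\pi)\le4-r\gamma$.*

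*Proof.* We use induction on $r$. The case $r=0$ is Lemma 8. The first two properties pass from refinements of $\mathcal P$ to $\mathcal P$, and survive averaging.

For the last property, put $\tau=4-(r-1)\gamma$. We may assume that every proposal obtained has $\|e_\pi\|_\infty>\epsilon$. By induction, each then satisfies $\Psi_{\mathcal P}(\pi)\le\Psi_{\mathcal P_J}(\pi)\le\tau$, for its own $J$. Suppose, for a contradiction, that every average of two has $\Psi_{\mathcal P}>\tau-\gamma$.

Choose a cell $c$ on which some proposal obtained has excess above $\epsilon$. Write $M(\pi)=\max_ce_\pi$. Let $\pi''$ be the average of any two proposals $\pi,\pi'$ obtained. Convexity on the other cells gives
$$\tfrac12\big(M(\pi)^2+M(\pi')^2\big)-M(\pi'')^2<\gamma.\tag{5}$$
Since $M(\pi'')\le\frac12(M(\pi)+M(\pi'))$, this implies $|M(\pi)-M(\pi')|<2\sqrt\gamma$. So every proposal obtained has $M(\pi)>8\sqrt\gamma$.

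Consider a proposal obtained during the search in $c$. The difference $\Psi_{\mathcal P_J}(\pi)-\Psi_{\mathcal P}(\pi)$ is less than $\gamma$. It equals the sum of the squared maxima on the cells inside $c$ other than the peak. Hence $e_\pi<\sqrt\gamma$ on $c$ outside the peak.

We claim that two proposals from this search have disjoint peaks. This is clear if two peaks differ in the last round. Otherwise, the common peak in that round is not a half of $J$. It is not a singleton either, because the excess vanishes on singleton cells. So it is disjoint from $J$. Then $J\ne c$, and $J$ was a peak in the previous round. This proves the claim.

Take these two proposals, and let $M$ be the larger of their maxima on $c$. Their average has $M(\pi'')\le(M+\sqrt\gamma)/2\le9M/16$. The left side of (5) is then at least
$$\Big(\frac12-\frac{81}{256}\Big)M^2>\gamma,$$
a contradiction. ∎

Let $R=\lfloor4/\gamma\rfloor+1$. We call Solve with the one-cell partition and $R+1$ batches. Every partition that occurs has at most $3R+1$ cells.

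**Lemma 10.** *For each batch $a$, the partitions $\mathcal P$ on which* Base$(\mathcal P,a)$ *is called lie in a family determined by the other batches. This family has size at most*
$$\Lambda=\big((R+1)(3R+1)(\lceil\log_2d\rceil+1)\big)^R .$$

*Proof.* Every ancestor of a call Base$(\cdot,a)$ is a call Solve$(\mathcal P,\mathcal B)$ with $a\in\mathcal B$. Fix such a call and a cell $c$. Consider the search that follows only the peaks of Solve$(\cdot,\mathcal B\setminus\{a\})$, and continues as long as the peak is a half of $J$. This search does not use batch $a$. The actual search moves only when all peaks agree, so its sequence of intervals is an initial segment of this one.

Thus $(\mathcal P,\mathcal B)$ and the other batches determine a list containing all the child calls. A member of the list is specified by a cell, a round and an omitted batch. So the list has at most $\Lambda^{1/R}$ members. Apply this at each of the $R$ levels of recursion. ∎

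**Proof of Theorem 2(b).** Use Lemma 8 with $\rho=\epsilon/((R+1)\Lambda)$. For each batch, condition on the others and take a union bound over the family in Lemma 10. All calls to Base then succeed with probability at least $1-\epsilon$. The number of requests used is
$$n_0=O\big(R\,\epsilon^{-2}\log(R/\rho)\big)=O\big(\epsilon^{-6}\log(\epsilon^{-1}\log d)\big).$$

Since $4-R\gamma<0$, Lemma 9 gives an accurate proposal with $\|e_\pi\|_\infty\le\epsilon$. Hence $\mathrm{dist}(\bar v(P),S)\le3\epsilon+6\eta$.

At horizon $G=\lceil n_0/\epsilon\rceil$, post arbitrary prices for the first $n_0$ requests and store those requests. Then compute $P$ and post independent prices from it. By (1), the regret is $O(\epsilon+\eta)$. Lemma 2 transfers this bound to the RP model whenever $T\ge G/\epsilon$. ∎

## A Proofs for Section 3

**Proof of Lemma 1.** Let $v_t^*\in A_t$ be the choice of a fixed feasible solution, whose average is $\mu\in S$. The average of the $s_t$ lies in $S$, so
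$$T\,\mathrm{dist}(v_{\rm avg},S)\le\mathcal R(T)+\sum_t\theta_t(v_t-s_t)\le\mathcal R(T)+\sum_t\theta_t(v_t^*-\mu).$$
Given the past, the mean of $v_t^*$ is the average of the $T-t+1$ remaining choices. These form a sample without replacement. A convex function of the sum of such a sample has expectation no larger than under sampling with replacement. This is Theorem 4 of [Hoe63], whose proof applies unchanged to vectors. Hence $\mathbb E\,\theta_t(v_t^*-\mu)\le\delta(T-t+1)$.

Finally, feeding $k$ centered i.i.d. samples to an optimal learner shows that $\delta(k)\le\mathcal R(k)/k$. ∎

**Proof of Lemma 2.** Split the input into groups of $G$ requests, and serve the remainder at arbitrary prices. In each group, run a fresh copy of the algorithm for $G$ simulated steps.

Suppose $j$ real requests of the group have been used. With probability $j/T$, feed the copy a uniformly random one of them again. Otherwise feed it the next real request and follow its choice. The simulated sequence is i.i.d. uniform on the $T$ requests, which is a feasible distribution.

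The expected number of repeats in a group is at most $G^2/(2T)$. The same number of real requests is left over, and we serve these at arbitrary prices. So each group has regret at most $\rho+\operatorname{diam}(V)G/(2T)$. The final remainder contributes at most $\operatorname{diam}(V)G/T$. Convexity of the distance completes the proof. ∎

**Proof of Lemma 3.** First take a feasible distribution and horizon $k^2$, split into $k$ blocks of length $k$. At step $i$ of a block, randomly permute the $i$ requests seen in that block. Apply a fixed solver to find a selection from them whose average is closest to $S$. Play the option that it assigns to the newest request.

By exchangeability, this option has the same expectation as the average of the selection. That expectation is within $\delta(i)$ of $S$, because the feasible selection rule gives a competing selection. The $k$ block averages are i.i.d. in $\operatorname{conv}V$. The regret is therefore at most
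$$\frac1k\sum_{i\le k}\delta(i)+\delta(k)=O(k^{-1/2}+\eta).$$
Apply Lemma 2 with $G=k^2$ and $k=\lfloor T^{2/5}\rfloor$. ∎
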